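# Learning Ontologies with Nested Knowledge: Tight Bounds for the $\mathcal{EL}$ Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study query learning of ontologies whose axioms carry nested knowledge operators. Suppose the underlying language is polynomially learnable. Then ontologies with $k$ agents and nesting depth $d$ are learnable at cost $\lambda_k^d$, up to a polynomial factor. Here $\lambda_2=1$, $\lambda_3$ is the golden ratio, and $\lambda_k$ increases to $2$. We prove that this bound is attained by $\mathcal{EL}_{\sf rhs}$ for every $k$. Thus polynomial learnability always survives two agents but can fail with three. In contrast, $\mathcal{EL}_{\sf lhs}$ inclusions remain learnable in polynomial time for any number of agents, although adding assertions brings back the lower bound. Finally, under a standard cryptographic assumption, three-agent $\mathcal{EL}_{\sf rhs}$ ontologies cannot even be weakly predicted with membership queries.

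## 1 Introduction

A description logic ontology records what holds in a domain. When several experts share the domain, it also matters who knows each statement, and who knows that they know it. The logic $\mathcal{ELK}$ of Ozaki and Troquard [10] expresses this by placing sequences of knowledge operators in front of $\mathcal{EL}$ axioms.

**Example 1.** A doctor (agent 0) knows that a pharmacist (agent 1) knows how warfarin is classified. The pharmacist knows that the doctor knows the risk of such drugs:

$$\mathbf K_0\mathbf K_1({\sf Warfarin}\sqsubseteq{\sf Anticoagulant}),\qquad \mathbf K_1\mathbf K_0({\sf Anticoagulant}\sqsubseteq\exists{\sf risk}.{\sf Bleeding}).$$

Ozaki and Troquard also propose a learning model with membership and example queries, in which the oracle uses epistemic logic to keep track of what the learner has been told. Their targets, however, contain no knowledge operators. We ask what happens when they do. *If a language is polynomially learnable, can one also learn who knows what in it?*

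The closest earlier result suggests that one can. Persia and Ozaki [11] consider possibilistic theories, whose axioms carry degrees of certainty. They show that polynomial time learnability transfers to this extension for every first-order framework that is closed under subtheories and has polynomial time entailment. Their learner runs one copy of the original learner for each relevant degree. Few copies are needed, because the largest degree at which a nontrivial consequence holds occurs in the target. Knowledge prefixes lack this property.

**Example 2.** In Example 1, the inclusion ${\sf Warfarin}\sqsubseteq\exists{\sf risk}.{\sf Bleeding}$ follows under $\mathbf K_0$ and under $\mathbf K_1$, but under neither $\mathbf K_0\mathbf K_1$ nor $\mathbf K_1\mathbf K_0$. It has two maximal prefixes, and neither occurs in the ontology.

We determine what this difference costs (Figure 1). For $k\ge2$, let $\lambda_k\in[1,2)$ be defined by

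$$\lambda_k^{-1}+\lambda_k^{-2}+\dots+\lambda_k^{-(k-1)}=1 .$$

So $\lambda_2=1$, $\lambda_3=1.618\ldots$ and $\lambda_4=1.839\ldots$.

| Underlying language | Two agents | $k\ge3$ agents, depth $d$ |
|---|---|---|
| any polynomially learnable one | polynomial (Th. 1) | at most $\lambda_k^d$ (Th. 1) |
| $\mathcal{EL}_{\sf lhs}$ | polynomial | polynomial (Th. 2) |
| $\mathcal{EL}_{\sf lhs}$ with assertions | polynomial | exactly $\lambda_k^d$ (Th. 3) |
| $\mathcal{EL}_{\sf rhs}$ | polynomial | exactly $\lambda_k^d$ (Th. 3) |

*Figure 1. Cost of learning, up to polynomial factors.*

After the definitions in Section 2, we prove the upper bounds in Section 3 and the matching lower bounds in Section 4. Without knowledge operators, $\mathcal{EL}_{\sf lhs}$ and $\mathcal{EL}_{\sf rhs}$ are both learnable in polynomial time [7], so a third agent separates the two fragments. In Section 5 we show that the hardness of $\mathcal{EL}_{\sf rhs}$ persists for approximate learning with arbitrary efficiently evaluable hypotheses (Theorem 4). Only this last result uses an unproved assumption.

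Learning in multi-agent epistemic logic has also been studied by Mocanu, Belle and Juba [8]. They answer entailment queries from partial observations without identifying a target theory.

## 2 Learning with nested knowledge

### 2.1 The underlying languages

$\mathcal{EL}$ concepts are built by $C,D::=\top\mid A\mid C\sqcap D\mid\exists r.C$, with the usual semantics. An $\mathcal{EL}$ axiom is an inclusion $C\sqsubseteq D$ or an assertion $A(a)$ or $r(a,b)$. Entailment is decidable in polynomial time [3]. We use three fragments, where $A$ is a concept name:

- $\mathcal{EL}_{\sf rhs}$ consists of the inclusions $A\sqsubseteq C$;
- $\mathcal{EL}_{\sf lhs}$ consists of the inclusions $C\sqsubseteq A$;
- $\mathcal{EL}^{\sf a}_{\sf lhs}$ is $\mathcal{EL}_{\sf lhs}$ together with all assertions.

More generally, a *language* $\mathcal L$ is a set of first-order sentences, called axioms, that have a common model. An *ontology* is a finite set of axioms. All $\mathcal{EL}$ axioms hold in the one-point interpretation in which every concept and role name is nonempty. Taking a disjoint union with this interpretation shows that assertions have no effect on which inclusions are entailed.

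We view concepts as trees whose nodes carry sets of concept names and whose edges carry role names. The *chase* of $C$ under a set $S$ of inclusions is obtained from this tree as follows.

- For $S\subseteq\mathcal{EL}_{\sf lhs}$, repeatedly add $A$ to a node satisfying $D$, where $D\sqsubseteq A\in S$.
- For $S\subseteq\mathcal{EL}_{\sf rhs}$, repeatedly glue the root of a new copy of $D$ to a node labelled $A$, where $A\sqsubseteq D\in S$. This is done once for each node and inclusion, and the result may be infinite.

The chase is the standard canonical model (see [7]). It satisfies $S$, and $S\models C\sqsubseteq C'$ iff $C'$ has a root-preserving homomorphism into it.

### 2.2 Epistemic ontologies

The agents are $0,\dots,k-1$. For a word $\sigma=i_1\cdots i_m$ of agents, $\mathbf K_\sigma$ abbreviates $\mathbf K_{i_1}\cdots\mathbf K_{i_m}$. Formulas are evaluated in pointed Kripke structures with one equivalence relation per agent and one interpretation per world. A word is *reduced* if adjacent letters differ. Since $\mathbf K_i\mathbf K_i$ is equivalent to $\mathbf K_i$, we use only reduced words as prefixes.

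An $\mathcal{LK}_k$ axiom has the form $\mathbf K_\sigma\alpha$ with $\alpha\in\mathcal L$. Its *prefix* $\sigma$ may be the empty word $\epsilon$. The *depth* of an $\mathcal{LK}_k$ ontology $T$ is the length of its longest prefix. We write $\tau\preceq\sigma$ if $\tau$ is a (scattered) subword of $\sigma$. The *cut* of $T$ at $\tau$ is the $\mathcal L$ ontology

$$T_\tau=\{\alpha\mid \mathbf K_\sigma\alpha\in T,\ \tau\preceq\sigma\}.$$

The next two lemmas are proved in the appendix. For $\mathcal{EL}$, the first is a special case of [10, Proposition 1]. The count in the second is a variant, for reduced words, of the count of distinct subsequences in [5].

**Lemma 1.** *For reduced $\tau$, we have $T\models\mathbf K_\tau\alpha$ iff $T_\tau\models\alpha$.*

**Lemma 2.**

1. *A word of length at most $d$ has at most $2(d+1)\lambda_k^d$ reduced subwords.*
2. *There are at least $\lambda_k^{d-1}$ sequences over $\{1,\dots,k-1\}$ with sum $d$.*
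3. *If $\rho\prec\sigma$ are reduced, then inserting a suitable letter into $\rho$ gives a reduced word $\rho'\preceq\sigma$.*

### 2.3 The learning model

The following definitions apply both to $\mathcal L$ and to $\mathcal{LK}_k$. The learner is deterministic. It is given $k$ and a finite signature $\Sigma$ containing the symbols of the target $T$. Queries and examples are axioms over $\Sigma$. The oracle keeps a *record* $H$, initially empty.

- A *membership query* asks whether $T\models x$. If so, $x$ is added to $H$.
- An *example query* returns some $x$ with $T\models x$ and $H\not\models x$, and adds it to $H$. If there is none, so that $H\equiv T$, it returns 'finished'.

The learner must obtain 'finished' whichever examples the oracle chooses, and it halts only then. This is the model of [10], whose oracle stores $\mathbf K_jx$ instead of $x$, with $j$ the learner. Indeed, if $j$ is an additional agent, Lemma 1 gives $T\cup\{\mathbf K_jy\mid y\in H\}\models\mathbf K_jx$ iff $H\models x$.

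The *cost* of a run is the total size of its membership queries plus the number of its example queries. Names have size one. Let $N$ be the sum of $|T|$, $|\Sigma|$, $k$ and the size of the largest example so far. A language is *polynomial query (time) learnable* if some learner has cost (running time) polynomial in $N$ at every moment.

Our results also hold in Angluin's exact model [1], where a run ends with a successful equivalence query and hypotheses count towards the cost (cf. [10, Theorem 3]). An example query is simulated by an equivalence query on $H$, which preserves polynomial bounds. An equivalence query is simulated by a membership query on each axiom of the hypothesis, followed by an example query if all succeed. This changes the cost by a constant factor, so lower bounds carry over.

Konev et al. [7] prove that $\mathcal{EL}_{\sf lhs}$ and $\mathcal{EL}_{\sf rhs}$ are polynomial time exactly learnable. They take $\Sigma$ to be precisely the signature of the target, but this is immaterial. Unused symbols can be added through tautologies or, for roles in $\mathcal{EL}_{\sf rhs}$, through axioms $Y\sqsubseteq\exists r.\top$ with $Y$ fresh, about which no oracle is needed. It follows that $\mathcal{EL}^{\sf a}_{\sf lhs}$ is polynomial time learnable too: after querying every assertion over $\Sigma$, the learner receives only inclusions as examples.

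## 3 Transferring learnability

Let $\mathcal A$ be a learner for $\mathcal L$. Following the idea of [11], Algorithm 1 runs copies $\mathcal A_\rho$ of it on cuts $T_\rho$. A membership query $y$ of $\mathcal A_\rho$ is forwarded as $\mathbf K_\rho y$. A procedure Route decides where each example goes.

> **Algorithm 1.** While an example query returns some $\mathbf K_\tau\alpha$:
>
> 1. Let $(\rho,\gamma):=\mathrm{Route}(\tau,\alpha)$.
> 2. If $\mathcal A_\rho$ does not exist, create it. Otherwise answer its pending example query with $\gamma$.
> 3. Run $\mathcal A_\rho$ until its next example query.

Call Route *sound* if, in each round,

- $\mathbf K_\rho\gamma$ is in the record when Route returns, and
- $H_\rho\not\models\gamma$, where $H$ is the record just before the example query of that round.

Suppose Route is sound. Whenever $y$ is in the simulated record of $\mathcal A_\rho$, the axiom $\mathbf K_\rho y$ is in the real record. Thus $\gamma$ follows from $T_\rho$ but not from the simulated record. By Lemma 1, each copy therefore performs an initial part of a legal run with target $T_\rho$. Every round creates a copy or answers one of its example queries. So it remains to bound the number of copies and the work done by Route.

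**Theorem 1.** *If $\mathcal L$ is polynomial query (time) learnable, then $\mathcal{LK}_k$ is learnable with cost (time) $\lambda_k^d\cdot\mathrm{poly}(N)$, where $d$ is the depth of the target. In particular, $\mathcal{LK}_2$ is polynomial query (time) learnable.*

*Proof.* Let Route be the identity, which is sound by Lemma 1. If $\mathbf K_\tau\alpha$ is an example, then $\alpha$ is not valid, so $T_\tau\neq\emptyset$. Hence $\tau$ is a reduced subword of a prefix in $T$. By Lemma 2(1), at most $2|T|(d+1)\lambda_k^d$ copies are created. Each has a finite run of polynomial cost (time). Storing the copies in a trie indexed by prefixes adds polynomial time per round. ∎

For $\mathcal{EL}_{\sf lhs}$ we can do much better. Example 2 shows that lengthening a prefix while preserving a *consequence* need not lead to a prefix of the target. We instead preserve the *failure of a fixed interpretation*, for which a single axiom is always responsible. Testing interpretations through entailment queries is familiar from [6, 7].

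**Theorem 2.** *For $\mathcal L=\mathcal{EL}_{\sf lhs}$, the language $\mathcal{LK}_k$ is polynomial time learnable, with one polynomial in $N$ for all $k$.*

*Proof.* We give a sound Route that returns only prefixes occurring in $T$. Let $\mathbf K_\tau(C\sqsubseteq A)$ be the example and $H$ the preceding record. Compute the chase $\mathcal I$ of $C$ under $H_\tau$. It has the same nodes as $C$, satisfies $H_\tau$, and violates $C\sqsubseteq A$. Hence $\mathcal I\not\models T_\tau$.

For a node $e$, let $C_e$ be the concept given by the subtree of $\mathcal I$ at $e$. Put

$$W=\{C_e\sqsubseteq A'\mid e\text{ a node},\ A'\in\Sigma\text{ a concept name},\ e\notin A'^{\,\mathcal I}\}.$$

For every $\mathcal{EL}_{\sf lhs}$ ontology $S$ over $\Sigma$,

$$\mathcal I\not\models S\quad\text{iff}\quad S\models\gamma\text{ for some }\gamma\in W. \tag{1}$$

For the 'if' direction, all members of $W$ are false in $\mathcal I$. Conversely, suppose $D\sqsubseteq A'\in S$ fails at $e$. Then $C_e\sqsubseteq D$ is valid, so $S$ entails the member $C_e\sqsubseteq A'$ of $W$.

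Call a reduced word $\rho$ *violated* if $\mathcal I\not\models T_\rho$. By (1), this can be tested with the membership queries $\mathbf K_\rho\gamma$, $\gamma\in W$. Moreover, $\rho$ is violated iff $\rho\preceq\sigma$ for some $\mathbf K_\sigma\alpha\in T$ with $\mathcal I\not\models\alpha$.

Route starts with $\rho=\tau$ and inserts single letters for as long as it can keep $\rho$ reduced and violated. There are at most $d$ insertions, and at each stage at most $k(d+1)$ candidates. At the end, $\rho\preceq\sigma$ for some $\sigma$ as above, and Lemma 2(3) forces $\rho=\sigma$. Route returns $\rho$ and some $\gamma\in W$ for which the query $\mathbf K_\rho\gamma$ succeeded. This is sound because $\mathcal I$ satisfies $H_\rho\subseteq H_\tau$ and violates $\gamma$.

At most $|T|$ copies are created. The examples they receive have size $O(|C|\,|\Sigma|)$, where $C$ comes from the real oracle. So each copy runs in time polynomial in $N$, and the number of rounds is polynomial. Route makes polynomially many queries of polynomial size in each round. Hence the record has polynomial size, and the chases can be computed in polynomial time. ∎

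## 4 Matching lower bounds

Theorem 1 treats every subword of a target prefix separately. We show that for the other two fragments no learner can do substantially better. The target will contain one axiom that is protected by a secret string. This axiom has a consequence under exponentially many incomparable prefixes, and a learner who does not know the string must confirm them one at a time.

### 4.1 Subwords of the cyclic word

Let $k\ge3$. From now on, $\sigma$ is the word of length $d$ whose $p$-th letter is $p\bmod k$. Let $\sigma^p$ result from deleting position $p$. All these words are reduced. Put

$$V(\tau)=\{p\mid\tau\preceq\sigma^p\}.$$

A set of positions $\Pi=\{p_1<\dots<p_\ell\}$ is *dense* if $p_\ell=d$ and $p_j-p_{j-1}\le k-1$ for all $j$, where $p_0=0$. The subword $\tau_\Pi$ of $\sigma$ at these positions is reduced.

**Lemma 3.** *Let $\Pi$ be dense. Then $\Pi$ is the only set of positions of $\sigma$ that spells $\tau_\Pi$, and $V(\tau_\Pi)=\{1,\dots,d\}\setminus\Pi$. If $\tau_\Pi\prec\tau\preceq\sigma$, then $|V(\tau)|<d-|\Pi|$.*

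*Proof.* Suppose $q_1<\dots<q_\ell$ spell $\tau_\Pi$, and put $q_0=0$. Each gap $q_j-q_{j-1}$ is positive and congruent to $p_j-p_{j-1}$ modulo $k$, so it is at least $p_j-p_{j-1}$. Since $q_\ell\le d=p_\ell$, all gaps agree. This proves uniqueness, and the formula for $V$ follows. By uniqueness, a set of positions spelling $\tau$ properly contains $\Pi$. It is therefore dense, and the formula applies to it. ∎

### 4.2 Locking an $\mathcal{EL}_{\sf rhs}$ axiom

Hiding a string from membership queries is a classical adversary technique [1], used for $\mathcal{EL}$ in [7]. In $\mathcal{EL}_{\sf rhs}$ we must also stop the learner from testing the string one position at a time.

Fix concept names $B$ and $A_{p,0},A_{p,1}$ for $1\le p\le n$, where names at different positions may coincide. Put $E_p=A_{p,0}\sqcap A_{p,1}$ and

$$[L_1,\dots,L_n;D]=\exists r.(L_1\sqcap\exists r.(L_2\sqcap\cdots\exists r.(L_n\sqcap\exists r.D)\cdots)).$$

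For $w\in\{0,1\}^n$, $1\le j\le n$ and concepts $D,\Omega$, define the inclusions

$$\begin{aligned}
\eta_w(D)&:\quad B\sqsubseteq[A_{1,w_1},\dots,A_{n,w_n};D],\\
\beta(D)&:\quad B\sqsubseteq[E_1,\dots,E_n;D],\\
g_j(\Omega)&:\quad B\sqsubseteq[E_1,\dots,E_{j-1},\top,E_{j+1},\dots,E_n;\Omega].
\end{aligned}$$

We always assume that $B$ does not occur on their right-hand sides. If $A_{p,0}\equiv A_{p,1}$ holds for every $p$, then $\eta_w(D)$ is equivalent to $\beta(D)$, whatever $w$ is.

**Lemma 4.** *Let $S$ be an $\mathcal{EL}_{\sf rhs}$ ontology such that*

- *its inclusions mentioning $B$ are exactly $g_1(\Omega),\dots,g_n(\Omega)$;*
- *$S\models\Omega\sqsubseteq D$;*
- *the chase of each $A_{p,b}$ under $S$ is a single node, with label set $c_{p,b}$.*

*Let $J=\{p\mid c_{p,0}\cap c_{p,1}=\emptyset\}$. Then:*

1. *For every $D'$, we have $S\not\models\beta(D')$. Moreover, $S\cup\{\beta(D)\}\models\beta(D')$ iff $S\models D\sqsubseteq D'$.*
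2. *If $\alpha$ is an $\mathcal{EL}$ axiom and $S\not\models\alpha$, then $S\cup\{\eta_w(D)\}\models\alpha$ for at most a fraction $|\alpha|\,2^{-|J|}$ of the strings $w$.*

*Proof.* In a chase, each of the displayed inclusions attaches a *branch* to a node labelled $B$. The branch is a path of $n$ nodes followed by the chase of $D$ or $\Omega$ under $S$. No other edges leave the path, and no node of the branch is labelled $B$.

(1) The $j$-th node of the branch of $g_j(\Omega)$ has an empty label. So the right-hand side of $\beta(D')$ maps into none of these branches. It maps into the branch of $\beta(D)$ iff $D'$ maps into the chase of $D$.

(2) An $\mathcal{EL}_{\sf rhs}$ ontology entails no assertion, since it holds when all concept and role names are empty. So let $\alpha$ be $C\sqsubseteq C'$. Call a node $v$ of $C'$ *full* if, for every $1\le p\le n$, some node at distance $p-1$ below $v$ carries a concept name.

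Suppose $S\cup\{\eta_w(D)\}\models\alpha$, and take a homomorphism from $C'$ to the corresponding chase of $C$. This is the chase under $S$ with one extra branch at each node labelled $B$. Consider a node $v$ mapped to the first node of an extra branch. Its whole subtree is mapped into that branch.

If $v$ is not full, choose $j\le n$ such that no name occurs at distance $j-1$ below $v$. We can then move the subtree to the branch of $g_j(\Omega)$ at the same $B$-node. For $p\le n$, send the nodes at distance $p-1$ to the $p$-th node, whose label contains $c_{p,w_p}$ unless $p=j$. Each subtree rooted at distance $n$ is a concept $C''$ with $S\models D\sqsubseteq C''$. Thus $S\models\Omega\sqsubseteq C''$, and $C''$ maps into the chase of $\Omega$.

Since $S\not\models\alpha$, not all these subtrees can be moved. So some full node $v$ is mapped to the first node of an extra branch. For each $p\in J$, a name at distance $p-1$ below $v$ lies in $c_{p,w_p}$, which determines $w_p$. Each of the at most $|\alpha|$ choices of $v$ therefore accounts for at most a fraction $2^{-|J|}$ of the strings. ∎

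### 4.3 The adversary

**Theorem 3.** *Let $k\ge3$, $d\ge1$, and let $\mathcal L$ be $\mathcal{EL}_{\sf rhs}$ or $\mathcal{EL}^{\sf a}_{\sf lhs}$. Every learner for $\mathcal{LK}_k$ can be forced to incur cost at least $\lambda_k^{d-1}/d$ on a target of depth $d$ and size $O(d^3)$, using examples of size $O(d)$. This holds even if membership queries may contain arbitrary $\mathcal{EL}$ axioms under their prefixes.*

*Proof.* Dense sets correspond to their sequences of gaps. By Lemmas 2(2) and 3, there is an $\ell$ such that

$$M=\{\tau_\Pi\mid\Pi\text{ dense},\ |\Pi|=\ell\}$$

satisfies $\lambda_k^{d-1}/d\le|M|\le2^d$. Call a reduced word $\tau$ *open* if $\tau\preceq\sigma$ and $|V(\tau)|\ge d-\ell$. Reduced subwords of open words are open. By Lemma 3, every word in $M$ is a maximal open word.

A small ontology can recognise open words by counting. For concept names $A,A'$, let $\mathrm{Count}(A,A')$ use its own fresh names $Q_{p,j}$ and consist of

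$$\mathbf K_\sigma(A\sqsubseteq Q_{0,0}),\qquad \mathbf K_\sigma(Q_{d,d-\ell}\sqsubseteq A'),$$

$$\mathbf K_\sigma(Q_{p-1,j}\sqsubseteq Q_{p,j}),\qquad \mathbf K_{\sigma^p}(Q_{p-1,j}\sqsubseteq Q_{p,j+1})\qquad(0\le j<p\le d).$$

In its cut at $\tau\preceq\sigma$, the second index can increase at step $p$ iff $p\in V(\tau)$. So a chain of inclusions leads from $A$ to $A'$ iff $\tau$ is open.

We define a public ontology $P$, axioms $\eta_w$ for $w\in\{0,1\}^d$, and an axiom $\beta$. The possible targets and an auxiliary ontology are then

$$T^w=P\cup\{\mathbf K_\sigma\eta_w\},\qquad T^*=P\cup\{\mathbf K_\tau\beta\mid\tau\text{ open}\}.$$

Note that $T^*_\tau$ is $P_\tau\cup\{\beta\}$ if $\tau$ is open, and $P_\tau$ otherwise. We shall ensure that:

- **(a)** $P_\epsilon\not\models\beta$;
- **(b)** $T^w\models\mathbf K_\tau\beta$ for all $w$ and all open $\tau$;
- **(c)** for every $\mathcal{EL}$ axiom $\alpha$ and reduced $\tau$, the ontologies $T^w$ and $T^*$ disagree on $\mathbf K_\tau\alpha$ for at most $|\alpha|$ strings $w$.

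In (c) we may assume $\tau\preceq\sigma$, since otherwise both cuts will be empty.

*The case of $\mathcal{EL}_{\sf rhs}$.* In Section 4.2 take $n=d$, $A_{p,b}=A_b$ and $D=\Omega=\top$. Put $\eta_w=\eta_w(\top)$, $\beta=\beta(\top)$ and

$$P=\mathrm{Count}(A_0,A_1)\cup\mathrm{Count}(A_1,A_0)\cup\{\mathbf K_\sigma g_j(\top)\mid1\le j\le d\}.$$

Lemma 4 applies to every $P_\tau$ with $\tau\preceq\sigma$, and its first part gives (a). If $\tau$ is open, then $P_\tau\models A_0\equiv A_1$, so $T^w_\tau\equiv T^*_\tau$. This gives (b), and (c) for open words. If $\tau$ is not open, the only names reachable from $A_b$ are $A_b$ and names of the counter that starts at $A_b$. Hence $J=\{1,\dots,d\}$, and Lemma 4(2) gives (c).

*The case of $\mathcal{EL}^{\sf a}_{\sf lhs}$.* Let $\eta_w$ be $\exists r_{w_1}.\cdots\exists r_{w_d}.A_1\sqsubseteq B$, let $\beta=B(a)$, and put

$$P=\mathrm{Count}(A_0,A_1)\cup\{\mathbf K_\sigma A_0(a),\ \mathbf K_\sigma r_0(a,a),\ \mathbf K_\sigma r_1(a,a)\}.$$

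Property (a) holds because $B$ does not occur in $P$. The cuts $T^w_\tau$ and $T^*_\tau$ entail the same assertions: the two loops, $A(a)$ for the names $A$ reachable from $A_0$, and $B(a)$ exactly when $\tau$ is open. This gives (b), and (c) for assertions. For an inclusion $C\sqsubseteq C'$, assertions are irrelevant. The axiom $\eta_w$ affects the chase of $C$ only if $C$ contains a downward path labelled $r_{w_1}\cdots r_{w_d}$. Each node ends at most one downward path of length $d$, so (c) follows.

*The strategy.* The oracle answers membership queries according to $T^*$. It answers an example query with $\mathbf K_\tau\beta$, where $\tau\in M$ is not the prefix of any axiom in the record $H$. Thus $T^*\models H$ throughout.

Consider the longest initial part of the run with cost less than $|M|$. Each query adds at most one axiom to $H$, so a suitable $\tau$ always exists in this part. To see that the example is new, let $\mathbf K_\rho\alpha\in H$ with $\tau\preceq\rho$. Then $\tau\prec\rho$, so $\rho$ is not open, and $\alpha$ follows from $T^*_\rho=P_\rho\subseteq P_\epsilon$. Hence $P_\epsilon\models H_\tau$, and (a) gives $H\not\models\mathbf K_\tau\beta$. By (b), the examples are legal for every target $T^w$.

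By (c), the answers to membership queries exclude fewer than $|M|\le2^d$ strings. For any remaining $w$, this part of the run is legal for $T^w$, and 'finished' has not been returned. The learner must pose another query, which raises the cost to at least $|M|$. ∎

Theorems 1 and 3 together show that $\lambda_k$ is the optimal base of the exponential for both fragments and every $k\ge3$.

## 5 Hardness of approximate learning

Theorem 3 leaves room for a learner that tolerates errors or describes the target in another formalism. We now exclude this for $\mathcal{EL}_{\sf rhs}$.

A *predictor* is a randomised algorithm that receives $\Sigma$ and a bound $N\ge|\Sigma|$ on the sizes of the target and the examples. It may pose membership queries and draw labelled examples from a distribution. It then receives a fresh example from that distribution and guesses its label without further queries. It is a *weak predictor* if it runs in time $\mathrm{poly}(N)$ and succeeds with probability at least $1/2+1/\mathrm{poly}(N)$ for every target and distribution. Any polynomial time PAC learner with membership queries and polynomial time evaluable hypotheses yields one.

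We assume that there are *pseudorandom functions in* $\mathsf{NC}^1$. That is, there are distributions $\mathcal F_m$ on functions $\{0,1\}^m\to\{0,1\}$ with Boolean formulas of fan-in two and depth $O(\log m)$, such that no randomised polynomial time oracle algorithm distinguishes $\mathcal F_m$ from a uniformly random function with non-negligible advantage. Naor and Reingold [9] derive this from the decisional Diffie–Hellman assumption.

The use of pseudorandom functions against learners goes back to Valiant [12], and reductions that make membership queries useless to Angluin and Kharitonov [2]. The obstacle here is that every cut of the target is efficiently learnable. We must therefore evaluate a formula in such a way that no cut reveals it.

**Theorem 4.** *If there are pseudorandom functions in $\mathsf{NC}^1$, then $\mathcal{LK}_3$ with $\mathcal L=\mathcal{EL}_{\sf rhs}$ has no weak predictor.*

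*Proof.* **Inputs as prefixes.** In Section 4.1 take $k=3$ and $d=3m$. For $1\le i\le m$ and $b\in\{0,1\}$, put $\sigma^{i,b}=\sigma^{3i-2+b}$. Say that $\tau$ *selects* $(i,b)$ if $\tau\preceq\sigma^{i,b}$. For $x\in\{0,1\}^m$, let $\tau_x$ result from $\sigma$ by deleting the positions $3i-2+x_i$. The remaining positions form a dense set. By Lemma 3, $\tau_x$ selects exactly the pairs $(i,x_i)$.

**Formulas as concepts.** Write each $f$ in the support of $\mathcal F_m$ as a complete 4-ary tree of height $q=O(\log m)$, with gates $(y_1\wedge y_2)\vee(y_3\wedge y_4)$ and leaves testing $x_i=b$. This is achieved by pushing negations to the leaves and duplicating subformulas. We take $q$ to depend only on $m$.

Using new concept names $U,Z,X_{i,b}$ and new roles $s,s_1,s_2$, define

$$\langle C,C'\rangle=\exists s.(\exists s_1.C\sqcap\exists s_2.C'),$$

$$U_0=U,\qquad Z_0=Z,\qquad U_{j+1}=\langle U_j,U_j\rangle,\qquad Z_{j+1}=\langle U_j,Z_j\rangle\sqcap\langle Z_j,U_j\rangle.$$

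Translate a leaf $x_i=b$ to $X_{i,b}$. Translate a gate of height $j+1$, whose children have translations $C_1,\dots,C_4$, to

$$\langle C_1,C_2\rangle\sqcap\langle C_3,C_4\rangle\sqcap Z_{j+1}.$$

The last conjunct erases everything about the gate except its value. It is in the spirit of the gadgets in the P-hardness proof for bisimilarity [4]. Let $D_f$ be the translation of the root, and put $D^1=U_q$ and $D^0=Z_q$. All these concepts have size $2^{O(q)}=\mathrm{poly}(m)$.

Suppose $S$ entails $U\sqsubseteq Z$, and entails $X_{i,x_i}\equiv U$ and $X_{i,1-x_i}\equiv Z$ for all $i$. We claim that

$$S\models D_f\equiv D^{f(x)}. \tag{2}$$

By induction, $S\models U_j\sqsubseteq Z_j$ for all $j$. Hence, under $S$, the concept $Z_{j+1}$ is subsumed by each of $\langle U_j,Z_j\rangle$, $\langle Z_j,U_j\rangle$ and $\langle Z_j,Z_j\rangle$. Assume that each child of a gate is equivalent to $U_j$ if it is true at $x$, and to $Z_j$ otherwise. Then the gate is equivalent to $U_{j+1}$ if one of its two pairs has both members true, and to $Z_{j+1}$ otherwise. This proves (2).

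**The target.** In Section 4.2 take $n=m^2$, distinct names $A_{p,b}$, and a new concept name $\Omega$. Divide the $n$ positions into $m$ blocks of length $m$. The public ontology $P$ contains, under the prefix $\sigma$, all the $g_j(\Omega)$, the inclusion $U\sqsubseteq Z$, the inclusions $\Omega\sqsubseteq X_{i,b}$, and

$$\Omega\sqsubseteq U\sqcap Z\sqcap\exists s.\Omega\sqcap\exists s_1.\Omega\sqcap\exists s_2.\Omega .$$

Under each prefix $\sigma^{i,b}$ it contains

$$X_{i,b}\equiv U,\qquad X_{i,1-b}\equiv Z,\qquad A_{p,0}\equiv A_{p,1}\quad(p\text{ in block }i),$$

where an equivalence stands for two inclusions. For $w\in\{0,1\}^n$, the target is

$$T^{f,w}=P\cup\{\mathbf K_\sigma\,\eta_w(D_f)\}.$$

It has size $\mathrm{poly}(m)$. For $\tau\preceq\sigma$, Lemma 4 applies to $S=P_\tau$ and each $D\in\{D_f,D^0,D^1\}$. There are two kinds of prefix.

1. For some $i$, the word $\tau$ selects neither $(i,0)$ nor $(i,1)$. If $\tau\not\preceq\sigma$, the cut is empty. Otherwise $J$ contains block $i$. In both cases, $T^{f,w}_\tau$ and $P_\tau$ disagree on a given $\alpha$ for at most a fraction $|\alpha|2^{-m}$ of the strings $w$.
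2. There is an $x$ such that $\tau$ selects every $(i,x_i)$. For any such $x$, the cut $P_\tau$ entails all the equivalences $A_{p,0}\equiv A_{p,1}$ and the hypotheses of (2). Hence $T^{f,w}_\tau\equiv P_\tau\cup\{\beta(D^{f(x)})\}$.

**The distribution.** Examples are $e_x=\mathbf K_{\tau_x}\beta(U_q)$ with $x$ uniform. By case 2 and Lemma 4(1), we have $T^{f,w}\models e_x$ iff $P_{\tau_x}\models D^{f(x)}\sqsubseteq U_q$.

Now $P_{\tau_x}\not\models Z_j\sqsubseteq U_j$ for all $j$. For $j=0$, the chase of $Z$ has only the labels $Z$ and $X_{i,1-x_i}$. For the inductive step, the chase of $Z_{j+1}$ only adds labels to leaves, so a homomorphism from $U_{j+1}$ into it would map a copy of $U_j$ into the chase of $Z_j$, root to root. It follows that the label of $e_x$ is $f(x)$.

**The distinguisher.** Given an oracle for $f$, run the predictor up to its time bound, labelling each sampled $e_x$ with $f(x)$. Answer a membership query $\mathbf K_\tau\alpha$ according to $P_\tau$ in case 1. In case 2, choose the least suitable $x$ and answer according to $P_\tau\cup\{\beta(D^{f(x)})\}$. Each answer takes polynomial time and at most one call to $f$. Finally, present $e_x$ for a fresh uniform $x$, and accept iff the guess equals $f(x)$.

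This simulation does not use $w$. Fix $f$ in the support of $\mathcal F_m$ and all random choices of the simulation, and then choose $w$ uniformly. By a union bound, all answers are correct for $T^{f,w}$ except with probability $\mathrm{poly}(m)2^{-m}$. Averaging, the distinguisher accepts with probability at least

$$\tfrac12+1/\mathrm{poly}(m)-\mathrm{poly}(m)2^{-m}.$$

If $f$ is uniformly random, the final $x$ has been queried earlier with probability at most $\mathrm{poly}(m)2^{-m}$. Otherwise the guess is independent of $f(x)$. The distinguisher then accepts with probability at most $\frac12+\mathrm{poly}(m)2^{-m}$. This contradicts pseudorandomness. ∎

## 6 Discussion

Nested knowledge preserves polynomial learnability for every language precisely when there are at most two agents. With $k\ge3$ agents the worst-case overhead is $\lambda_k^d$ up to a polynomial factor, so the transfer theorem for possibilistic theories [11] has no general epistemic counterpart. The obstruction does not come from reasoning, which remains polynomial for the $\mathcal{EL}$ fragments by Lemma 1. It comes from the need to trace a consequence back to a prefix of the target. For $\mathcal{EL}_{\sf lhs}$, a small tree-shaped countermodel does this. For the other two fragments, Theorem 3 shows that no efficient procedure can.

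Two questions remain open. The first is to characterise the languages that stay polynomially learnable with three agents. The second is whether the upper bounds extend to targets that also state ignorance, through axioms $\neg\mathbf K_\sigma\alpha$ of conjunctive $\mathcal{ELK}$.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

If $\tau\preceq\sigma$, then by reflexivity every world reachable along $\tau$ is reachable along $\sigma$. So in a pointed model of $T$, all worlds reachable along $\tau$ satisfy $T_\tau$. This proves the 'if' direction.

Conversely, suppose $T_\tau\not\models\alpha$, where $\tau=i_1\cdots i_m$. Take worlds $u_0,\dots,u_m$. Let $u_m$ carry a model of $T_\tau$ that violates $\alpha$, and let the other worlds carry copies of a common model of $\mathcal L$. The non-singleton equivalence classes of agent $i$ are the pairs $\{u_{j-1},u_j\}$ with $i_j=i$. These are disjoint because $\tau$ is reduced.

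The axiom $\mathbf K_\tau\alpha$ fails at $u_0$. Now let $\mathbf K_\sigma\gamma\in T$. Only $u_m$ could violate $\gamma$. A walk along $\sigma$ from $u_0$ to $u_m$ must cross the $m$ edges in order. So if such a walk exists, then $\tau\preceq\sigma$, hence $\gamma\in T_\tau$, and $\gamma$ holds at $u_m$. Thus $T$ holds at $u_0$. ∎

### A.2 Proof of Lemma 2

Write $\lambda=\lambda_k$.

(1) Let $R(m)$ be the maximum, over words of length at most $m$ and agents $i$, of the number of reduced subwords that do not start with $i$. The empty word is counted, and $R$ is nondecreasing. A nonempty such subword starts with some $i'\ne i$, which can be matched to the first occurrence of $i'$. The rest is a reduced subword of the remaining suffix and does not start with $i'$. Distinct letters have distinct first occurrences, so

$$R(m)\le1+\sum_{j=1}^{\min(k-1,m)}R(m-j).$$

By induction, $R(m)\le1+m\lambda^m\le(m+1)\lambda^m$. No word starts with both $0$ and $1$, so the total number of reduced subwords is at most $2R(d)$.

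(2) Let $F(m)$ count the sequences with sum $m$. Then $F(0)=1\ge\lambda^{-1}$, and $F(m)=2^{m-1}\ge\lambda^{m-1}$ for $1\le m\le k-1$. For larger $m$, induction gives

$$F(m)=\sum_{j=1}^{k-1}F(m-j)\ge\lambda^{m-1}\sum_{j=1}^{k-1}\lambda^{-j}=\lambda^{m-1}.$$

(3) Let $\pi$ be the longest common initial segment of $\rho$ and $\sigma$. Write $\rho=\pi\rho_1$ and $\sigma=\pi i\sigma_1$. Then $\rho_1\preceq i\sigma_1$, and $\rho_1$ does not start with $i$, so $\rho_1\preceq\sigma_1$. Since $\sigma$ is reduced, $\pi$ does not end with $i$. Hence $\pi i\rho_1$ is a reduced subword of $\sigma$. ∎
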